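\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How many lower classes can envy sustain?\\
A Schwarzian criterion for the shopping trouble model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shopping trouble model, identical agents compete for options and compare their rewards with the mean. Simulations produce a single lower class, whose members share a mixed strategy. We ask how many such mixed classes, with distinct rewards, can coexist in a state that is linearly stable when rewards adjust quickly and strategies slowly. For the logarithmic comparison law of the original model there is at most one, for all utilities, parameters and system sizes. Among smooth comparison laws with positive slope, negative curvature and vanishing slope at infinity, this holds if and only if the Schwarzian derivative is nonnegative below the mean reward. For power laws with slope $r^{-a}$ the threshold is $a=2$. Beyond it there is no bound. The largest number of mixed classes on $N$ options, taken over all utilities and population sizes, is $\log N/(2a\ell_*)+O(1)$, where $\ell_*>0$ solves $\sinh((a-1)\ell_*)=(2a-1)\sinh\ell_*$. The results concern local stability. They do not determine which state is reached from random initial strategies.
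\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When envy divides a society of equals, why should it produce only one lower class? In the shopping trouble model of Gros \cite{gros20}, agents who do well reinforce their current choices, while agents who do badly diversify. In simulations with strong envy, the successful agents end up with pure strategies and all others with one common mixed strategy. The mechanism seems to allow more. A poorer agent diversifies further, moves into worse options, and so stays poorer. This feedback could in principle hold several groups at several different levels.

The theory in \cite{gros20} takes the common lower-class strategy as its starting point. Its occurrence is attributed there, and in \cite{gros21}, to mixed strategies running out of room in option space. It is also suggested in \cite{gros21} that other models combining payoff diversity, competition and comparison should behave in a qualitatively similar way. A variant based on comparing incomes \cite{gros22} has a middle class, whose members play pure strategies in pairs, and again a single widely shared mixed strategy. To our knowledge, uniqueness of the lower class has not been proved, and no state with several such classes has been reported.

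Other routes to endogenous classes include credit constraints \cite{matsuyama}, the formation of comparison networks \cite{langtry}, and gradient dynamics under envy, which can merge agents into a homogeneous middle class \cite{friedman}. Classes in these models are not groups sharing a mixed strategy.

We show that the number of lower classes is decided by a third-order property of the function with which agents compare rewards. The logarithm, chosen in \cite{gros20} on account of the Weber--Fechner law, never permits two. The general condition is that the Schwarzian derivative be nonnegative. This condition is classical. It characterizes the increasing functions that preserve the order of symmetric $2\times2$ matrices \cite{loewner,donoghue,kozlovski}, and with the opposite sign it limits the number of attractors of interval maps \cite{singer}. When it fails, we construct stable societies with an additional class. For power laws we determine the maximal number of classes up to an additive constant. The main terms are collected in Sect.~\ref{sect_terms}.

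%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

There are $M$ agents and $N$ options, with arbitrary real utilities $v_i$. Agent $\alpha$ selects option $i$ with probability $p_i^\alpha$ and has the reward $R^\alpha>0$. The payoffs are
\begin{equation}
E_i^\alpha=v_i-\kappa\sum_{\beta\ne\alpha}p_i^\beta
+\varepsilon\,p_i^\alpha\,\phi\!\left(\frac{R^\alpha}{\bar R}\right),
\qquad \bar R=\frac1M\sum_\alpha R^\alpha ,
\label{payoff}
\end{equation}
where $\kappa>0$ measures competition and $\varepsilon>0$ envy. Throughout, the \emph{comparison law} $\phi$ is a $C^3$ function on $(0,\infty)$ with
\begin{equation}
\phi(1)=0,\qquad \phi'>0,\qquad \phi''<0,\qquad \lim_{r\to\infty}\phi'(r)=0 .
\label{admissible}
\end{equation}
The model of \cite{gros20} has $\phi=\log$. This is the member $a=1$ of the family of power laws $\phi_a$, defined by $\phi_a'(r)=r^{-a}$ with $a>0$.

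The reward must equal the expected payoff $\langle E^\alpha\rangle=\sum_ip_i^\alpha E_i^\alpha$, which itself depends on the rewards. A rule for solving this condition is not spelled out in \cite{gros20}. We use direct iteration, together with the replicator dynamics with offset $E_0$ used there:
\begin{equation}
p_i^\alpha\;\mapsto\;p_i^\alpha\,\frac{E_0+E_i^\alpha}{E_0+\langle E^\alpha\rangle},
\qquad R^\alpha\;\mapsto\;\langle E^\alpha\rangle .
\label{dynamics}
\end{equation}
A \emph{state} is a fixed point of (\ref{dynamics}) with positive rewards. Its \emph{multipliers} are the eigenvalues of the linearized map, with strategies kept normalized. We call a state \emph{stable} if, for all sufficiently large $E_0$, all multipliers have modulus at most one. It is \emph{strictly stable} if the moduli are less than one. A large offset means that strategies change slowly compared with rewards. Our upper bounds hold for all stable states, including marginal ones. The states we construct are strictly stable.

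In a given state we write
\begin{equation}
E_i^\alpha=w_i+g(R^\alpha)\,p_i^\alpha,\qquad
w_i=v_i-\kappa\sum_\beta p_i^\beta,\qquad
g(R)=\kappa+\varepsilon\,\phi(R/\bar R).
\label{field}
\end{equation}
The \emph{net utilities} $w_i$ are the same for everyone. An agent is \emph{poor} if $g(R^\alpha)\le0$. The zero $R_*<\bar R$ of $g$, when it exists, is the \emph{poverty line}. For the logarithm it is $\bar R\,\mathrm e^{-\kappa/\varepsilon}$, the value that the theory of \cite{gros20} assigns to the lower class.

If two agents have the same mixed strategy and the same reward, we call the set of all agents with this reward a \emph{mixed class}. The lower class of \cite{gros20} is an example. Our question is how many mixed classes a stable state can have.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The answer depends on the Schwarzian derivative,
\begin{equation}
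S\phi=\frac{\phi'''}{\phi'}-\frac32\left(\frac{\phi''}{\phi'}\right)^2,
\qquad S\phi_a(r)=\frac{a(2-a)}{2r^2}.
\label{schwarzian}
\end{equation}
All proofs are given in the Methods section.

\subsection{A single lower class}

\begin{theorem}\label{thm_one}
Let $S\phi\ge0$ on $(0,1)$, as is the case for $\phi=\log$. For all $\kappa,\varepsilon>0$, all $M$ and $N$, and all utilities, every stable state has the following properties.
\begin{itemize}
\item[(i)] There is at most one mixed class, and its members are poor.
\item[(ii)] With at most one exception, all poor agents have the same reward. If this reward is strictly below the poverty line, they also have the same strategy.
\end{itemize}
\end{theorem}

The statement is exact at finite size, and it holds however many options are unused. It concerns the poor and the shared mixed strategies only. Agents above the poverty line may have many different rewards, as they do in the forced cooperation phase of \cite{gros20}.

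The mechanism is a conflict between two inequalities. Stability of two mixed classes, with relative rewards $r_-<r<1$, requires
\begin{equation}
\frac{\phi(r)-\phi(r_-)}{r-r_-}>\sqrt{\phi'(r)\,\phi'(r_-)} .
\label{loewner}
\end{equation}
For the logarithm this says that the logarithmic mean of $r_-$ and $r$ is smaller than their geometric mean, which is never true.

\subsection{Emergence of a middle class}

The hypothesis of Theorem~\ref{thm_one} is also necessary.

\begin{theorem}\label{thm_two}
Let $S\phi(r_0)<0$ for some $r_0\in(0,1)$, and let $\kappa/\varepsilon=-\phi(r_0)$. For some $N$ and arbitrarily large $M$, there are utilities that admit a strictly stable state with exactly three reward levels: two mixed classes and an upper class playing pure strategies. The population fractions of the three classes are positive and independent of $M$.
\end{theorem}

A comparison law satisfying (\ref{admissible}) therefore excludes a second mixed class, for all parameters and utilities, if and only if $S\phi\ge0$ on $(0,1)$.

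An explicit three-class state is verified in Sect.~\ref{sect_example}. It has $\phi=\phi_3$ and $N=596$, together with the values $\kappa=0.3$, $\varepsilon=0.8$ and $M=100$ used in \cite{gros20}. Income denotes the reward without its envy term.
\begin{center}
\begin{tabular}{lcccc}
class & agents & options played by each & reward & income\\ \hline
upper & 35 & 1 & $2/3$ & 0.367\\
middle & 20 & 6 & $1/4$ & 0.302\\
lower & 45 & 561 & $1/9$ & 0.159
\end{tabular}
\end{center}

\subsection{The maximal number of classes}

Fix $\kappa,\varepsilon>0$ and take $\phi=\phi_a$. Let $K_a(N)$ be the largest number of mixed classes in a stable state with $N$ options, taken over all $M$ and all utilities.

\begin{theorem}\label{thm_count}
For $0<a\le2$ one has $K_a(N)\le1$. For $a>2$,
\begin{equation}
K_a(N)=\frac{\log N}{2a\ell_*}+O(1),
\label{count}
\end{equation}
where $\ell_*$ is the unique positive solution of
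\begin{equation}
\sinh\big((a-1)\ell_*\big)=(2a-1)\sinh\ell_* .
\label{root}
\end{equation}
The error term is bounded in terms of $a$ and $\kappa/\varepsilon$. The same formula holds when only strictly stable states are admitted.
\end{theorem}

The coefficient of $\log N$ is independent of the strengths of envy and competition. It vanishes at the threshold like $(a-2)/(4\log3)$. In the hierarchies that attain (\ref{count}), each class is asymptotically poorer than the one above by the factor $\mathrm e^{2\ell_*}$ and uses $\mathrm e^{2a\ell_*}$ times as many options. For $a=3$ one has $\cosh\ell_*=5/2$, and these factors are about $23$ and $12\,100$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Methods}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We put $h=-g$ and $(u)_+=\max(u,0)$. Derivatives of $g$ are taken at fixed $\bar R$, and subscripts denote evaluation at the reward of an agent or class, as in $g'_\alpha=g'(R^\alpha)$. The \emph{gain} of agent $\alpha$ is
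\[
d_\alpha=g'_\alpha s_\alpha,\qquad s_\alpha=\sum_i(p_i^\alpha)^2 .
\]

\subsection{Consequences of stability}

In any state, $E_i^\alpha=R^\alpha$ on the support of $p^\alpha$. Outside the support, a perturbation of $p_i^\alpha$ evolves on its own to first order, with the multiplier
\begin{equation}
(E_0+E_i^\alpha)/(E_0+R^\alpha).
\label{outside}
\end{equation}
The remaining multipliers belong to perturbations $x^\alpha\in Z_\alpha$ of the strategies and $y^\alpha$ of the rewards. Here $Z_\alpha$ consists of the vectors with sum zero that vanish outside the support of $p^\alpha$. Differentiating (\ref{dynamics}) gives
\begin{equation}
x^\alpha\mapsto x^\alpha+\frac{D_\alpha(z^\alpha+\gamma_\alpha p^\alpha)}{E_0+R^\alpha},
\qquad
y^\alpha\mapsto p^\alpha\!\cdot z^\alpha+s_\alpha\gamma_\alpha ,
\label{linear}
\end{equation}
where, with $r_\alpha=R^\alpha/\bar R$ and $\bar y$ the mean of the $y^\alpha$,
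\[
z^\alpha=g_\alpha x^\alpha-\kappa\sum_\beta x^\beta,\qquad
\gamma_\alpha=g'_\alpha(y^\alpha-r_\alpha\bar y),\qquad
D_\alpha=\operatorname{diag}(p^\alpha)-p^\alpha(p^\alpha)^{T}.
\]
The number $f\cdot D_\alpha f$ is the variance of $f$ under $p^\alpha$. Hence $D_\alpha$ is positive definite on $Z_\alpha$ and vanishes on its orthogonal complement.

The block of (\ref{linear}) that maps rewards to rewards is $T_{\alpha\beta}=d_\alpha(\delta_{\alpha\beta}-r_\alpha/M)$. Conjugation with $\operatorname{diag}(\sqrt{d_\alpha r_\alpha})$ turns it into the symmetric matrix
\begin{equation}
\sqrt{d_\alpha}\left(\delta_{\alpha\beta}-\frac{\sqrt{r_\alpha r_\beta}}{M}\right)\sqrt{d_\beta}.
\label{symmetric}
\end{equation}
The middle factor is an orthogonal projection, since $\sum_\alpha r_\alpha=M$. The eigenvalues of $T$ thus lie in $[0,\max_\alpha d_\alpha]$.

\begin{lemma}\label{lem_necessary}
In a stable state the following hold.
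\begin{itemize}
\item[(a)] Every poor agent satisfies $h_\alpha p_i^\alpha=(w_i-R^\alpha)_+$ for all $i$.
\item[(b)] At most one agent has $d_\alpha>1$.
\item[(c)] Two agents with the same mixed strategy and the same reward are poor and have gain at most one.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On the support, $w_i-h_\alpha p_i^\alpha=R^\alpha$. Outside it, $w_i=E_i^\alpha\le R^\alpha$ by (\ref{outside}).

(b) As $E_0\to\infty$, the map (\ref{linear}) tends to a block triangular matrix whose diagonal blocks are the identity and $T$. So $T$ has no eigenvalue above one. Suppose two gains exceed one. Take a nonzero vector supported on these two agents and orthogonal to $(\sqrt{d_\alpha r_\alpha})_\alpha$. Its Rayleigh quotient for (\ref{symmetric}) exceeds one, a contradiction.

(c) The two gains are equal, hence at most one by (b). Perturb the two agents by $(x,y)$ and $(-x,-y)$, and no one else. These perturbations form an invariant subspace, on which the increments in (\ref{linear}) are
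\[
\frac{D(gx+g'yp)}{E_0+R}\qquad\text{and}\qquad g\,p\cdot x+(d-1)y .
\]
Suppose $g>0$. The increments are then obtained by applying the positive definite operator $\operatorname{diag}\big(D/(E_0+R),\,g/g'\big)$ on $Z\oplus\mathbb R$ to the gradient of
\[
\frac g2|x|^2+g'y\,p\cdot x+\frac{g'(d-1)}{2g}\,y^2 .
\]
This form takes positive values, because $Z\ne\{0\}$ for a mixed strategy. By Sylvester's law of inertia there is a multiplier above one for every $E_0>0$. Hence $g\le0$.
\end{proof}

\subsection{Two levels of poverty}

Consider two poor agents with rewards $R_-<R$. Quantities of the poorer one carry a minus sign, and those of the other carry no label. Let $k$ be the size of the support of $p$, and put
\[
\Delta=R-R_-,\qquad L=\frac{h_--h}{\Delta}.
\]
Thus $L$ is the slope of a chord of $g$, and $g'<L<g'_-$ by strict concavity.

\begin{lemma}\label{lem_pair}
If the state is stable and both gains are at most one, then
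\begin{equation}
g'\le k<L<g'_-,\qquad h_-^2s_-\ge\frac{(h+k\Delta)^2}{k},\qquad L^2>g'g'_- .
\label{pair}
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $k\ge1/s\ge g'$. On the support of $p$ we have $w_i=R+hp_i$, so $h_-p_i^-=hp_i+\Delta$ by Lemma~\ref{lem_necessary}(a). The poorer agent therefore gives this support the total probability
\[
q=\frac{h+k\Delta}{h_-}=\frac{h+k\Delta}{h+L\Delta}\le1 .
\]
It follows that $k\le L$, that $q\ge k/L$, and that $s_-\ge q^2/k$. The last inequality is the middle claim. If $k=L$, then $s_-\ge1/L>1/g'_-$, contrary to $d_-\le1$. So $k<L$ and $q<1$. The strategy $p^-$ then has weight outside the support of $p$, and
\[
\frac1{g'_-}\ge s_->\frac{q^2}{k}\ge\frac k{L^2}\ge\frac{g'}{L^2}. \qedhere
\]
\end{proof}

The last inequality of (\ref{pair}) is (\ref{loewner}). Its relation to the Schwarzian derivative is standard \cite{donoghue,kozlovski}, and we recall the argument. The function $\psi=(\phi')^{-1/2}$ satisfies $\psi''=-\frac12(S\phi)\psi$. Let $\psi_0$ be the affine function that agrees with $\psi$ at $r_-$ and $r$. If $S\phi\ge0$ on $[r_-,r]$, then $\psi\ge\psi_0$ there, and
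\begin{equation}
\phi(r)-\phi(r_-)=\int_{r_-}^r\psi^{-2}\le\int_{r_-}^r\psi_0^{-2}
=(r-r_-)\sqrt{\phi'(r)\phi'(r_-)} .
\label{chord}
\end{equation}
If $S\phi<0$ on $[r_-,r]$, the inequality is strictly reversed.

\begin{proof}[Proof of Theorem~\ref{thm_one}]
Poor agents have relative rewards below one. By Lemma~\ref{lem_pair} and (\ref{chord}), all poor agents with gain at most one have the same reward. Claim (i) now follows from Lemma~\ref{lem_necessary}(c), and claim (ii) from Lemma~\ref{lem_necessary}(a) and (b).
\end{proof}

\subsection{Construction of stable societies}\label{sect_construction}

Multiplying $v$, $\kappa$, $\varepsilon$, $E_0$ and all rewards by a common positive factor leaves the dynamics unchanged. For a given ratio $\kappa/\varepsilon$ we may therefore construct states with $\bar R=1$ and any convenient $\varepsilon$, and rescale afterwards. In this subsection $g=\kappa+\varepsilon\phi$. The next lemma shows that the necessary conditions found above are essentially sufficient.

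\begin{lemma}\label{lem_realize}
Let $\varepsilon\phi(2)\ge2$ and $R_*>R_1>\dots>R_K>0$. Let $w_1,\dots,w_n\in(R_K,1)$ be different from all $R_c$. Suppose that, for each $c$,
\[
p_i^c=(w_i-R_c)_+/h_c
\]
is a mixed strategy with gain $d_c<1$. Then for every $N>n$ there are utilities and a strictly stable state consisting of $K$ mixed classes, with these rewards and strategies, and one upper class playing pure strategies. All class sizes can be multiplied by any common positive integer, with the utilities adjusted accordingly.
\end{lemma}

\begin{proof}
\emph{The state.} The function $R-g(R)$ is convex, is negative at $R=2$, and tends to infinity. Hence there is an open interval in $(2,\infty)$ on which $0<R-g(R)<R_K$ and $g'(R)<1$. Let $\theta\in(0,1)$ be a small number, to be fixed below. Choose class sizes $M_c\ge2$ with
\[
M_1+\dots+M_{K-1}\le\theta M_K .
\]
If $M_K$ is large enough, there is a positive integer $M_{\rm U}$ for which
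\[
R_{\rm U}=1+\frac1{M_{\rm U}}\sum_cM_c(1-R_c)
\]
lies in that interval. Add $M_{\rm U}$ agents with reward $R_{\rm U}$, so that $\bar R=1$. They play option $n+1$, with $w_{n+1}=R_{\rm U}-g(R_{\rm U})$. Put $w_i=0$ for $i>n+1$, and define $v_i=w_i+\kappa\sum_\beta p_i^\beta$. This is a state. All gains are below one, and all payoffs outside the supports are strictly below the rewards.

\emph{Reduction to a flow.} The multipliers (\ref{outside}) and the eigenvalues of $T$ lie inside the unit disc. As $E_0\to\infty$, $M$ multipliers of (\ref{linear}) tend to the eigenvalues of $T$. Taking the Schur complement of the reward block shows that the others are $1+\mu/E_0+o(1/E_0)$. Here $\mu$ runs over the eigenvalues of the flow
\begin{equation}
\dot x^\alpha=D_\alpha(z^\alpha+\gamma_\alpha p^\alpha),
\label{flow}
\end{equation}
with $y$ placed at the fixed point of the second map in (\ref{linear}). Solving for this fixed point, and using $\sum_\alpha\gamma_\alpha/g'_\alpha=0$, we get
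\begin{equation}
\gamma_\alpha=\omega_\alpha g'_\alpha\,(p^\alpha\!\cdot z^\alpha-R^\alpha\bar y),\qquad
\bar y=\frac{\sum_\alpha\omega_\alpha\,p^\alpha\!\cdot z^\alpha}{\sum_\alpha\omega_\alpha R^\alpha},\qquad
\omega_\alpha=\frac1{1-d_\alpha}.
\label{slaved}
\end{equation}
It suffices to show that all solutions of (\ref{flow}) decay. Upper-class agents have $x^\alpha=0$ and $p^\alpha\cdot z^\alpha=0$.

We use one estimate repeatedly. Let $B=I+\lambda pp^T$ with $\lambda\ge0$, and let $x\in Z$. Since $x\cdot Bx\ge|x|^2$, the projection of $Bx$ onto $Z$ has length at least $|x|$. Therefore
\begin{equation}
Bx\cdot DBx\ge p_{\min}|x|^2,
\label{coercive}
\end{equation}
where $p_{\min}$ is the smallest positive entry of $p$. Put $B_c=I+\omega_cg'_c\,p^c(p^c)^T$.

By symmetry, the flow splits into perturbations that sum to zero over each class and perturbations that are constant on each class.

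\emph{Perturbations with zero sum over each class.} Here $z^\alpha=-h_cx^\alpha$ and $\bar y=0$, so $\dot x^\alpha=-h_cD_cB_cx^\alpha$ for $\alpha$ in class $c$. By (\ref{coercive}), $x^\alpha\cdot B_cx^\alpha$ decays exponentially.

\emph{Perturbations constant on each class.} Put $\Lambda=h_K+\kappa M_K$. We use the coordinates $x=(x^1,\dots,x^{K-1})$ and
\[
z=z^K=-\Lambda x^K-\kappa\sum_{c<K}M_cx^c .
\]
The supports are nested, so $z\in Z_K$. All implied constants below are independent of $\theta$ and of the class sizes. For $c<K$,
\[
z^c+h_cx^c=z+h_Kx^K=O(|z|+\theta|x|).
\]
By (\ref{slaved}), $R_K\bar y=\vartheta\,p^K\!\cdot z+O(\theta(|z|+|x|))$, where $\vartheta=M_K\omega_KR_K/\sum_\alpha\omega_\alpha R^\alpha$ lies in $(0,1)$. With $\tilde B=I+(1-\vartheta)\omega_Kg'_K\,p^K(p^K)^T$, the flow becomes
\[
\dot x^c=-h_cD_cB_cx^c+O(|z|+\theta|x|),\qquad
\Lambda^{-1}\dot z=-D_K\tilde Bz+O\big(\theta(|z|+|x|)\big).
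\]
Let $W=\sum_{c<K}x^c\cdot B_cx^c+(C/\Lambda)\,z\cdot\tilde Bz$. By (\ref{coercive}) there are constants $c_1,c_2>0$ with
\[
\dot W\le-c_1|x|^2+c_2|x|\,(|z|+\theta|x|)-Cc_1|z|^2+Cc_2\theta\,|z|\,(|z|+|x|).
\]
The right-hand side is negative definite if we first take $C$ large and then $\theta$ small. This proves strict stability. Multiplying all class sizes by an integer changes neither $R_{\rm U}$ nor these estimates.
\end{proof}

In both applications the top class plays $k_1\ge g'_1$ options uniformly. The largest net utility is then $R_1+h_1/k_1\le R_1+h_1/g'_1\le R_*<1$ by concavity, as the lemma requires.

\begin{proof}[Proof of Theorem~\ref{thm_two}]
The poverty line is $R_*=r_0$. Choose $R_2<r_0$ with $S\phi<0$ on $[R_2,r_0]$, and let $L_0$ be the slope of the chord of $g$ over this interval. The reversed form of (\ref{chord}) and concavity give
\[
g'(r_0)<L_0^2/g'(R_2)<L_0 .
\]
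These three numbers are proportional to $\varepsilon$. Take $\varepsilon\ge2/\phi(2)$ so large that an integer $k\ge2$ lies strictly between the first two.

For $R_1$ slightly below $r_0$, form $\Delta$ and $L$ from $R_1$ and $R_2$, so that $k<L$. Give $k$ options the net utility $R_1+h_1/k$, and $m$ further options the net utility $R_2+(L-k)\Delta/m$. For large $m$ the latter lies in $(R_2,R_1)$, and $p^1$ and $p^2$ are normalized. As $R_1\to r_0$ and $m\to\infty$,
\[
d_1\to g'(r_0)/k<1,\qquad d_2\to g'(R_2)\,k/L_0^2<1 .
\]
Lemma~\ref{lem_realize} applies.
\end{proof}

\subsection{An explicit three-class state}\label{sect_example}

We multiply the rewards in the table by three, so that $\bar R=1$, $\kappa=0.9$, $\varepsilon=2.4$ and $g(R)=2.1-1.2R^{-2}$. Take six options with $w_i=34/45$, then 555 options with $w_i=31/90$, and 35 options with $w_i=1/5$.
\begin{itemize}
\item The 35 upper-class agents play one of the last options each. They have $R=2$, $g=1.8$ and $d=0.3$.
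\item The 20 middle-class agents play the first six options uniformly. They have $R_1=3/4$, $h_1=1/30$ and $d_1=128/135$.
\item The 45 lower-class agents give probability $38/783$ to each option of the first group and $1/783$ to each of the second. They have $R_2=1/3$, $h_2=8.7$ and $d_2=64.8\cdot9219/783^2<0.98$.
\end{itemize}
With $v_i=w_i+\kappa\sum_\beta p_i^\beta$ this is a state, and payoffs outside the supports are strictly below the rewards. As in the proof of Lemma~\ref{lem_realize}, only the solutions of (\ref{flow}) that are constant on each class remain to be checked.

Those with zero sum over each of the first two groups of options form an invariant subspace, on which $\gamma_\alpha=0$. The flow there strictly increases the negative definite form $\sum_\alpha g_\alpha|x^\alpha|^2-\kappa|\sum_\alpha x^\alpha|^2$, whose gradient is $(2z^\alpha)_\alpha$. These solutions decay.

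One invariant direction is left. It has $x^1=0$, with $x^2$ equal to $1/6$ on the first group and $-1/555$ on the second. Here $z^1=-40.5\,x^2$ and $z^2=-49.2\,x^2$. The ratios $p^\alpha\cdot z^\alpha/R^\alpha$ of the upper, middle and lower class are $0$, $-9$ and $-6.97\ldots$, and by (\ref{slaved}) $\bar y$ is a weighted mean of these. The first two have total weights $100$ and $2025/7$, so their mean is $-6.68\ldots$. Hence $\bar y$ exceeds the ratio of the lower class, and $\gamma_2<0$. Both $D_2x^2$ and $D_2p^2$ are positive multiples of $x^2$, so this direction decays as well. The state is strictly stable.

\subsection{Long hierarchies}

The case $a\le2$ of Theorem~\ref{thm_count} follows from Theorem~\ref{thm_one} and (\ref{schwarzian}). From now on $\phi=\phi_a$ with $a>2$, and
\[
\eta=a-1,\qquad b=a-2 .
\]

Consider a class with $h>0$ and strategy $p=(w-R)_+/h$, supported on a set $\mathcal S$ of size $k$. Put
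\[
t=1/k,\qquad Q=h^2s,\qquad \bar w=R+th,\qquad V=Q-th^2\ge0 .
\]
We attach to the class the function
\[
P(u)=\max\Big\{2w\cdot f-|f|^2:\ f\text{ real, supported in }\mathcal S,\ \sum_if_i=u\Big\}.
\]
On $\mathcal S$ we have $w=R+hp$, so the objective equals $Q+2Ru-|f-hp|^2$. Hence $P$ is a parabola,
\begin{equation}
P(u)=Q+2Ru-t(u-h)^2=V+2\bar wu-tu^2 .
\label{parabola}
\end{equation}
A poorer class has a larger support, so $P_-\ge P$ everywhere. The discriminant of $P_--P$ gives
\begin{equation}
(V_--V)(t-t_-)\ge(\bar w-\bar w_-)^2 .
\label{nested}
\end{equation}
Equality holds if $w$ is constant on the nonempty set $\mathcal S_-\setminus\mathcal S$. Indeed, the maximizer for $P_-$ then vanishes on this set for one value of $u$, and the parabolas touch there.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_count}]
As in Sect.~\ref{sect_construction}, take $\bar R=1$ and $\varepsilon=2/\phi(2)$. The function $F(\ell)=\sinh(\eta\ell)/\sinh\ell$ increases from $\eta$ to infinity, with $F'>0$ for $\ell>0$. So (\ref{root}), which reads $F(\ell_*)=2a-1$, has a unique positive solution. Starting from a small $R_1$, define
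\[
\ell_c=\ell_*+R_c,\qquad R_{c+1}=R_c\,\mathrm e^{-2\ell_c},\qquad
k_c=\big\lceil(2a-1)\,g'_c/\eta\big\rceil .
\]
Put $t_c=1/k_c$, $\bar w_c=R_c+t_ch_c$ and $U_c=h_c^2(1/g'_c-t_c)$. Let $\Delta_c$ and $L_c$ belong to the pair $R_c,R_{c+1}$. Up to factors $1+O(R_c^\eta)$, uniformly in $c$,
\[
t_c\simeq\frac{\eta R_c^a}{(2a-1)\varepsilon},\qquad
\bar w_c\simeq\frac{2aR_c}{2a-1},\qquad
U_c\simeq\frac{a\varepsilon R_c^{-b}}{(2a-1)\eta^2}.
\]
Since $\sinh(a\ell)\sinh(b\ell)=\sinh^2(\eta\ell)-\sinh^2\ell$, we obtain with the same accuracy
\[
\frac{(U_{c+1}-U_c)(t_c-t_{c+1})}{(\bar w_c-\bar w_{c+1})^2}\simeq\frac{F(\ell_c)^2-1}{(2a-1)^2-1},
\qquad
\frac{L_c}{k_c}\simeq\frac{\mathrm e^{b\ell_c}F(\ell_c)}{2a-1}.
\]
Both right-hand sides exceed one by at least a fixed positive multiple of $R_c$. As $\eta>1$, both left-hand sides exceed one for all $c$ once $R_1$ is small enough. In particular $k_c<L_c<g'_{c+1}<k_{c+1}$.

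Give $k_1$ options the net utility $R_1+h_1/k_1$. For $c=1,\dots,K-1$, give $k_{c+1}-k_c$ further options the net utility
\[
R_{c+1}+\Delta_c\,\frac{L_c-k_c}{k_{c+1}-k_c}\in(R_{c+1},R_c).
\]
By induction, $\sum_i(w_i-R_c)_+=h_c$, with exactly $k_c$ positive terms. We have $V_1=0<U_1$, and equality in (\ref{nested}) gives $V_{c+1}-V_c<U_{c+1}-U_c$. Thus $V_c<U_c$ for all $c$, which is the condition $d_c<1$.

Lemma~\ref{lem_realize} now gives a strictly stable state with $K$ mixed classes for every $N>k_K$. Since $\sum_cR_c<\infty$, we have $k_K\le C\mathrm e^{2a\ell_*K}$, with $C$ independent of $K$.
\end{proof}

\subsection{Optimality of the hierarchies}

We turn to the upper bound in Theorem~\ref{thm_count}. Take a stable state, and discard the mixed class on the poverty line if there is one. Number the other mixed classes so that $R_*>R_1>\dots>R_K$. Each is represented by two agents as in Lemma~\ref{lem_necessary}(c). Hence $Q\le h^2/g'$ and $t\le1/g'$ for each class, and (\ref{pair}) and (\ref{nested}) hold for neighbouring classes.

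These relations are invariant under two changes of units. One multiplies $R,\bar w,h,u$ by a constant, and $Q,V,P$ by its square. The other multiplies $k,g',L,h,u,Q,V,P$ by a constant. We use both in the first three steps, where $k$ need not be an integer. A class is called \emph{deep} if $R\le R_*/20$.

\smallskip\noindent{\bf Step 1: all but $O(1)$ classes are deep.}
Use units with $R_*=1$ and $g'=R^{-a}$. For neighbours $R_-<R$ that are not deep, put $A=1/g'_-$, $B=1/g'$ and $C=1/L$. Then $t_-\le A<C<t\le B$, and
\[
\bar w-\bar w_-\ge\Delta+Ch-t_-h_-=h_-(C-t_-),\qquad V_--V\le h_-^2(A-t_-).
\]
So (\ref{nested}) gives $(C-t_-)^2\le(A-t_-)(B-t_-)$, which rearranges to
\[
(C-A)^2\le(A-t_-)(A+B-2C).
\]
Now $C$ is the mean over $[h,h_-]$ of the function $1/g'=(1+\eta h)^{-a/\eta}$, and $B$ and $A$ are its values at the endpoints. On the compact range in question this function is smooth, with negative derivative. Thus $C-A$ is at least a constant times $h_--h$. The quantity $A+B-2C$ is twice the error of the trapezoidal rule for this mean, so it is at most a constant times $(h_--h)^2$. It follows that $A-t_-\ge c_0$, with $c_0>0$ depending only on $a$.

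By (\ref{pair}), the next class below $R_-$ has $1/g'<t_-\le A-c_0$. Since $0<1/g'<1$, at most $2+1/c_0$ classes are not deep.

\smallskip\noindent{\bf Step 2: deep classes are well separated.}
Write $h=H-h_0$, where $H(R)=Rg'(R)/\eta$ is a pure power and $h_0=H(R_*)$. For deep neighbours $R_-=\rho R$, use units with $H=g'=1$ at $R$. Then
\begin{equation}
R=\eta,\quad \Delta=\eta(1-\rho),\quad H_-=\rho^{-\eta},\quad g'_-=\rho^{-a},\quad
h_0\le20^{-\eta},\quad h\ge0.95 .
\label{units}
\end{equation}
We claim that $h_->2h$. Otherwise $k<L\le h/\Delta$. The function $k\mapsto(h+k\Delta)^2/k$ decreases on this range, so (\ref{pair}) would give $Q_-\ge h_-^2/L>h_-^2/g'_-$, which is false. Hence $\rho<\rho_1:=1.9^{-1/\eta}$.

By (\ref{pair}) we also have $\rho^{-b}=H_-^2/g'_-\ge Q_-\ge4h\Delta$. The log-convex function $G(\rho)=\rho^{-b}/(\eta(1-\rho))$ is therefore at least $3.8$ at our value of $\rho$. On the other hand,
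\[
G(\rho_1)=\frac{1.9}{\eta(1.9^{1/\eta}-1)}\le\frac{1.9}{\log1.9}<3,\qquad
G\Big(\frac ba\Big)=\frac12\Big(1+\frac1\eta\Big)^{\eta}\Big(1+\frac1b\Big)^{b}<\frac{\mathrm e^2}2<3.7 .
\]
So $\rho$ cannot lie between $b/a$ and $\rho_1$. We conclude that
\begin{equation}
\rho<b/a,\qquad\text{or equivalently}\qquad\Delta>1+\rho .
\label{separated}
\end{equation}
Consequently $\bar w_-\le R_-+H_-/g'_-=a\rho<b$, while $\bar w\ge\eta=b+1$. Since $t\le1$, (\ref{nested}) gives $V_-\ge1$. Therefore
\begin{equation}
P_-(-h_0)=V_--2h_0\bar w_--h_0^2t_-\ge1-(2b+1)20^{-\eta}>0 .
\label{positive}
\end{equation}
Thus $P(-h_0)>0$ for every deep class except possibly the first. We discard the first deep class.

\smallskip\noindent{\bf Step 3: a bounded quantity that pays for small gaps.}
For each remaining deep class, put $m=H^2/g'-Q+2h_0R\ge0$ and
\[
\hat P(u)=P(u-h_0)+m\Big[1-\Big(\frac uH-1\Big)^2\Big]
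=\frac{H^2}{g'}+2Ru-\frac{\tau}{g'}(u-H)^2,
\]
where $\tau=g'(t+m/H^2)\ge g't$. The number $\tau$ does not depend on the units. It lies in $(0,1)$, because $(1-\tau)H^2/g'=\hat P(0)=P(-h_0)>0$. Hence also
\[
\sigma=\frac{a\tau}{\eta+\tau}\in(0,1).
\]
We shall show that neighbours with $R_-/R=\rho=\mathrm e^{-2\ell}$ satisfy
\begin{equation}
\sigma_--\sigma\le\chi(\ell):=a\coth\frac{a\ell}2-\eta\coth\frac{b\ell}2 .
\label{storage}
\end{equation}

Use the units (\ref{units}), and put $\xi=\rho^{-b}$ and $\zeta=\rho^a$. The correction term in $\hat P$ is nonnegative on $[0,2H]$ and nonpositive beyond. Since $P_-\ge P$, the quadratic
\[
\hat P_-(u)-\hat P(u)=\big[\xi(1-\tau_-)-(1-\tau)\big]-2u\,[\Delta+\tau-\rho\tau_-]+u^2[\tau-\zeta\tau_-]
\]
is nonnegative on $[2,2H_-]$. By (\ref{pair}),
\[
\tau\ge t>\frac1L=\frac{\Delta}{H_--1}>\zeta .
\]
The quadratic is therefore convex, and its minimizer $(\Delta+\tau-\rho\tau_-)/(\tau-\zeta\tau_-)$ is at most $H_-$, where we used $H_-\zeta=\rho$. The minimizer is at least $2$, since its numerator exceeds $1+\tau>2\tau$ by (\ref{separated}). So the quadratic is nonnegative everywhere:
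\[
\big[\xi(1-\tau_-)-(1-\tau)\big](\tau-\zeta\tau_-)-\big[\eta+\tau-\rho(\eta+\tau_-)\big]^2\ge0 .
\]
Multiply by $a\eta/((\eta+\tau)(\eta+\tau_-))$, and substitute $\tau=\eta\sigma/(a-\sigma)$ for both classes. With $X=\sigma$, $Y=1-\sigma_-$ and $\xi\zeta=\rho^2$, the result is
\[
\xi XY+\zeta(1-X)(1-Y)-(\eta+X)(\eta+Y)-\rho^2(a-X)(a-Y)+2a\eta\rho\ge0 .
\]
The left-hand side equals $(\xi-1)(1-\zeta)\big[(X-\mu)(Y-\mu)-\nu^2\big]$, where
\[
\mu=\frac{\eta}{\xi-1}-\frac{a\zeta}{1-\zeta},\qquad
\nu=\frac{\eta\sqrt\xi}{\xi-1}-\frac{a\sqrt\zeta}{1-\zeta}
=\frac{\eta}{2\sinh b\ell}-\frac{a}{2\sinh a\ell}.
\]
Indeed, in both expressions the coefficient of $XY$ is $(\xi-1)(1-\zeta)$, that of $X+Y$ is $a\rho^2-\eta-\zeta$, and the constant term is $\zeta-(\eta-a\rho)^2$. Thus $(X-\mu)(Y-\mu)\ge\nu^2$.

We have $\nu>0$, because $\eta>b$ and $y/\sinh y$ decreases. We also have
\[
\nu-\mu=\frac{\eta}{1+\mathrm e^{b\ell}}-\frac{a}{1+\mathrm e^{a\ell}}>0 .
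\]
This inequality is equivalent to $\mathrm e^{b\ell}(\eta/\rho-a)>1$, and (\ref{separated}) gives $\eta/\rho-a>a/b>1$. If $X-\mu$ and $Y-\mu$ were both negative, then $X,Y>0$ would give $\mu>\nu$. So both are positive, and $X+Y\ge2(\mu+\nu)$ by the inequality of arithmetic and geometric means. Finally,
\[
\sigma_--\sigma=1-X-Y\le1-\frac{2\eta}{\mathrm e^{b\ell}-1}+\frac{2a}{\mathrm e^{a\ell}-1}=\chi(\ell),
\]
which is (\ref{storage}).

\smallskip\noindent{\bf Step 4: summation.}
The function $\Theta(y)=y^3\cosh y/\sinh^3y$ decreases on $(0,\infty)$. To see this, note that $\Theta'(y)$ has the sign of
\[
3\sinh2y-2y\cosh2y-4y=\sum_{n\ge2}\frac{(2-2n)(2y)^{2n+1}}{(2n+1)!}<0 .
\]
It follows that
\[
\chi''(\ell)=\frac4{\ell^3}\Big[\Theta\Big(\frac{a\ell}2\Big)-\frac\eta b\,\Theta\Big(\frac{b\ell}2\Big)\Big]<0 .
\]
As $\chi$ tends to one at infinity, $\chi'>0$. Moreover,
\[
2\sinh\frac{a\ell}2\,\sinh\frac{b\ell}2\;\chi(\ell)=\sinh(\eta\ell)-(2a-1)\sinh\ell ,
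\]
so $\chi(\ell_*)=0$. By concavity, $\chi(\ell)\le\chi'(\ell_*)(\ell-\ell_*)$ for all $\ell>0$.

If no class remains after the discards, then $K=O(1)$ by Step 1. Otherwise the remaining classes are $c=j,\dots,K$, with $2\le j=O(1)$. Write $R_{c+1}/R_c=\mathrm e^{-2\ell_c}$ and sum (\ref{storage}):
\[
-1<\sigma_K-\sigma_j\le\chi'(\ell_*)\sum_{c=j}^{K-1}(\ell_c-\ell_*).
\]
In the original units, (\ref{pair}) gives $g'_j>k_{j-1}\ge1$. Therefore
\[
\log N\ge\log k_K\ge\log\frac{g'_K}{g'_j}=2a\sum_{c=j}^{K-1}\ell_c
\ge2a\ell_*(K-j)-\frac{2a}{\chi'(\ell_*)} .
\]
This completes the proof of Theorem~\ref{thm_count}.\qed

\subsection{Terminology}\label{sect_terms}

\noindent{\bf Comparison law.}\ The function $\phi$ that converts a relative reward into reinforcement or discontent.

\smallskip\noindent{\bf Net utility.}\ The utility of an option less the penalty for its total occupation, including the agent's own share.

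\smallskip\noindent{\bf Poverty line.}\ The reward at which $g$ changes sign. In a stable state, two agents with the same reward above this line cannot share a mixed strategy.

\smallskip\noindent{\bf Gain.}\ The factor by which a change in an agent's reward returns through the envy term in one step, with strategies and mean reward held fixed.

\smallskip\noindent{\bf Mixed class.}\ The agents at a reward level at which some mixed strategy is played by at least two of them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A lower class is subject to two demands. It must spread widely, since otherwise small differences in the rewards of its members are amplified by envy. It must also keep substantial weight on the options used by any mixed class above it, because these have the highest net utilities. The sign of the Schwarzian derivative decides whether both demands can be met. For the logarithm they cannot. This explains, for stable states, the single lower class seen in \cite{gros20,gros21}, and it requires no shortage of options. Payoff diversity, competition and comparison alone do not enforce it.

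For power laws with $a>2$, the utility function can be used to support any number of classes. Deep hierarchies are costly, however. The number of options must grow exponentially with the number of classes, at a rate that is determined by $a$ alone.

Three restrictions should be kept in mind. First, the results classify locally stable states. They do not show that the dynamics converges, or that states with several mixed classes have large basins of attraction. Second, the constructions use tailored utilities, which grow with the population. Some restriction of this kind is unavoidable. If $M_-$ agents play the strategy of the poorer of two mixed classes, then on the support of the richer one $\Delta\le h_-p_i^-$ and $\kappa M_-p_i^-<v_i$. The gap between the classes is thus below $h_-\max_iv_i/(\kappa M_-)$. Whether the inverted parabola of \cite{gros20} supports two mixed classes for some $a>2$ is left open. Third, rewards are assumed to adjust much faster than strategies. Agents who revise their assessment of success slowly, and the income-based variant of \cite{gros22}, are not covered.

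\begin{thebibliography}{10}

\bibitem{gros20} C.~Gros, Self-induced class stratification in competitive societies of agents: Nash stability in the presence of envy. \emph{R. Soc. Open Sci.} {\bf 7}, 200411 (2020). arXiv:2005.11966.

\bibitem{gros21} C.~Gros, Collective strategy condensation: when envy splits societies (2021). arXiv:2101.10824.

\bibitem{gros22} C.~Gros, Collective strategy condensation towards class-separated societies. \emph{Eur. Phys. J. B} (2022). arXiv:2206.03421.

\bibitem{matsuyama} K.~Matsuyama, The 2005 Lawrence R. Klein Lecture: Emergent class structure. \emph{Int. Econ. Rev.} {\bf 47}, 327--360 (2006).

\bibitem{langtry} A.~Langtry, Keeping up with ``The Joneses'': reference dependent choice with social comparisons (2022). arXiv:2203.10305.

\bibitem{friedman} D.~Friedman and D.~N.~Ostrov, Conspicuous consumption dynamics. \emph{Games Econ. Behav.} {\bf 64}, 121--145 (2008).

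\bibitem{loewner} K.~L\"owner, \"Uber monotone Matrixfunktionen. \emph{Math. Z.} {\bf 38}, 177--216 (1934).

\bibitem{donoghue} W.~F.~Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}. Springer (1974).

\bibitem{kozlovski} O.~Kozlovski and D.~Sands, Higher order Schwarzian derivatives in interval dynamics (2008). arXiv:0812.2646.

\bibitem{singer} D.~Singer, Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} {\bf 35}, 260--267 (1978).

\end{thebibliography}

\end{document}
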